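# Tight Bounds on the Margin and Settling Time of the Universal Learning Rule Under Gain Tolerance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The universal learning rule of Mora-Jiménez and Cid-Sueiro minimizes a cost function only when the activation is the gradient of a potential. With three or more classes, an inaccurate softmax need not have this property. We determine the worst-case consequences for the continuous-time batch rule with one filter per class and zero initial weights, on $K$ samples in the unit ball that are separable with margin $\gamma$. If the exponential decay rate of the activation is known within a factor $\kappa>1$, then, for a fixed number of classes, errors cease after time $K^{O(\gamma^{1-\kappa})}$ and the normalized margin is eventually $\Omega(\gamma^\kappa)$. A potential would give polynomial time and margin $\Omega(\gamma)$. We prove that both weaker bounds are tight for every $\kappa>1$. The examples use three classes, a smooth symmetric variable-gain softmax chosen together with the data, and dimension polynomial in $1/\gamma$. The time bound is attained whenever $K$ exceeds a fixed power of $1/\gamma$.**

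***Index Terms*—Gain tolerance, implicit bias, lower bound, softmax, universal learning rule, well-formed cost function.**

## I. Introduction

Convergence proofs for neural learning rules usually rest on a cost function that decreases during training. Wittner and Denker [1] identified a family of costs, called well-formed, for which gradient descent separates two linearly separable classes. Mora-Jiménez and Cid-Sueiro [2] extended this notion to several classes and applied it to the rule

$$\mathbf w_i\leftarrow \mathbf w_i+\rho\,(d_i-y_i)\,\mathbf x,\qquad \mathbf y=\mathbf g(\mathbf W^\top\mathbf x).\tag{1}$$

Since (1) does not involve the derivative of $\mathbf g$, they suggested it for analog devices, whose nonlinearity is known only approximately. Their guarantee [2, Th. 6], however, assumes that $\mathbf g$ is exactly a gradient. The ideal softmax is a gradient, and it has a reciprocal circuit realization [3]. Consider instead a softmax whose gain depends on the operating point:

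$$g_i(\mathbf o)=\frac{\exp(\beta(\mathbf o)o_i)}{\sum_l\exp(\beta(\mathbf o)o_l)},\qquad 1\le\beta(\mathbf o)\le\kappa.\tag{2}$$

This function satisfies Properties P1–P4 of [2]. Its corrections also satisfy the two "pushing" conditions in the definition of a well-formed cost. Yet, in general, they are not the negative gradient of any cost.

This paper shows how much of the guarantee survives. The table gives the worst case for three classes, $K$ samples and small margin $\gamma$, for the continuous-time batch rule started at zero. The dimension is unrestricted, and the lower bound on time requires $K\ge\gamma^{-C}$. Constants depend on $\kappa$.

| Activation of the form (2) | Time of the last error | Normalized margin retained |
|---|---|---|
| With a potential | at most $K^{O(1)}\gamma^{-2}$ | $\Theta(\gamma)$ |
| General | $K^{\Theta(\gamma^{1-\kappa})}$ | $\Theta(\gamma^{\kappa})$ |

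The potential is thus unnecessary for eventually reaching zero errors. Without it, however, any fixed gain tolerance allows a network that has learned its training set to make an error exponentially later.

The closest work after [2] concerns the implicit bias of gradient descent. Soudry *et al.* [4] proved convergence to the maximum-margin direction for the logistic loss, and for the exact softmax on almost all separable sets. For two classes and convex decreasing losses, Ji *et al.* [5] showed that a limit direction has margin at least $\gamma^2/(2K)$, that polynomial tails can lose a power of $K$, and that the direction may fail to converge. These results all concern the descent of a cost. The loss of margin found here occurs with exponential tails and is impossible in our class when a potential exists. To our knowledge, neither entry in the last row was known.

We borrow several ideas. The basic inequalities follow the perceptron argument of Novikoff [6]. The weighted reference point in Section IV adapts the last-iterate technique of Zamani and Glineur [7] to a multiplicative error. Loading fresh coordinates and draining them slowly is the mechanism of the subgradient lower bounds in [7] and [8]. Modifying a nonlinearity at a sparse sequence of scales appears in [5].

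Section II states the problem. Section III treats activations with a potential, and Section IV removes that assumption. Section V presents the matching examples, whose proofs are in the Appendix. Section VI concludes.

## II. Problem Statement

### A. Network and Training Set

There are $L\ge2$ classes, with one filter per class. The training set consists of $K$ inputs with $\|\mathbf x^k\|\le1$, labels $c_k$ and unit target vectors $\mathbf d^k$. Samples may be repeated. For $\mathbf W=(\mathbf w_1,\dots,\mathbf w_L)$, let $\mathbf o^k=\mathbf W^\top\mathbf x^k$ and $\mathbf y^k=\mathbf g(\mathbf o^k)$. With the Frobenius norm, define

$$m(\mathbf W)=\min_{k,\ i\ne c_k}\big(o^k_{c_k}-o^k_i\big),\qquad \gamma=\max_{\|\mathbf W\|=1}m(\mathbf W).$$

We assume $\gamma>0$. Note that $\gamma\le\sqrt2$.

Throughout, $\kappa>1$ is fixed and $r_+=\max(r,0)$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\kappa$.

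### B. Activation Functions

*Definition 1) Tolerance Class:* The class $\mathcal G(\kappa,Q)$, $Q\ge1$, consists of the locally Lipschitz maps $\mathbf g$ from $\mathbb R^L$ to the probability simplex that preserve the ranking of the components and satisfy

$$Q^{-1}e^{-\kappa\Delta_i}\le g_i(\mathbf o)\le Qe^{-\Delta_i},\qquad \Delta_i=\max_l o_l-o_i.\tag{3}$$

*Definition 2) Regular Gain:* A gain $\beta:\mathbb R^L\to[1,\kappa]$ is regular if it is infinitely differentiable and is unchanged by permuting the components of $\mathbf o$ or adding a constant to all of them.

With a regular gain, (2) belongs to $\mathcal G(\kappa,L)$.

### C. Learning

As in [2, Th. 5], we use a differential step size and accumulate the corrections over the training set:

$$\frac{d\mathbf W}{dt}=\sum_{k=1}^K\mathbf x^k(\mathbf d^k-\mathbf y^k)^\top,\qquad\mathbf W(0)=\mathbf 0.\tag{4}$$

The right-hand side is bounded and locally Lipschitz, so there is a unique solution for all $t\ge0$.

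*Definition 3) Settling Time and Retained Margin:* These are, respectively,

$$T=\sup\{t:m(\mathbf W(t))\le0\},\qquad\gamma_\infty=\liminf_{t\to\infty}\frac{m(\mathbf W(t))}{\|\mathbf W(t)\|}.$$

## III. Fundamentals: Rules That Minimize a Cost

For $i\ne c_k$, let $\mathbf Z_{ki}=\mathbf x^k(\mathbf d^k-\mathbf u_i)^\top$, where $\mathbf u_i$ is the $i$th unit vector. Then $\langle\mathbf Z_{ki},\mathbf W\rangle=o^k_{c_k}-o^k_i$, and (4) reads $\dot{\mathbf W}=\sum y_i^k\mathbf Z_{ki}$. We parametrize the trajectory by the accumulated error

$$s(t)=\int_0^t\sum_{k,\ i\ne c_k}y_i^k\,dt'.$$

Write $m(s)=m(\mathbf W(s))$, $\bar m(s)=\max_{r\le s}m(r)\ge0$, $\mathbf z(s)=d\mathbf W/ds$ and $B=\log(Q^2KL)$.

*Lemma 1:* Let $\mathbf g\in\mathcal G(\kappa,Q)$. Then $s(t)\to\infty$, the function $m(s)$ is 2-Lipschitz, $\|\mathbf W(s)\|\ge\gamma s$, and

$$\langle\mathbf z(s),\mathbf V\rangle\ge m(\mathbf V)\quad\text{for every matrix }\mathbf V,\tag{5}$$

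$$\langle\mathbf z(s),\mathbf W(s)\rangle\le\kappa\, m(s)_++B,\tag{6}$$

$$t\le Q\,s\,e^{\kappa\bar m(s)}.\tag{7}$$

*Proof:* The matrix $\mathbf z$ is a convex combination of the $\mathbf Z_{ki}$, with weights $\pi_{ki}=y_i^k/\dot s$. This gives (5), and hence $\|\mathbf W\|\ge\gamma s$. The Lipschitz bound follows from $\|\mathbf Z_{ki}\|\le\sqrt2$.

A pair $(k,i)$ attaining $m$ has $\Delta_i=m_+$, so $\dot s\ge Q^{-1}e^{-\kappa m_+}$. This proves (7). Since $m\le2s$, it also shows that $s\to\infty$.

Finally, (3) gives $\pi_{ki}\le Q^2\exp(\kappa m_+-\langle\mathbf Z_{ki},\mathbf W\rangle)$. Take logarithms and average with the weights $\pi_{ki}$. Their entropy is at most $\log(KL)$, which proves (6). ■

Integrating (6) and using $\|\mathbf W\|\ge\gamma s$, we obtain

$$\kappa\bar m(s)+B\ge\tfrac12\gamma\|\mathbf W(s)\|\ge\tfrac12\gamma^2s.\tag{8}$$

By (7) and (8), every activation in the class visits a zero-error solution within time $O(QB/\gamma^2)$. The question is whether it stays there. A potential limits how much margin can be lost.

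*Theorem 1:* Let $\mathbf g\in\mathcal G(\kappa,Q)$. If $\mathbf g$ is a gradient, or if $L=2$, then

$$T\le(QKL)^C\gamma^{-2},\qquad\gamma_\infty\ge\gamma/(2\kappa^2).$$

*Proof:* Let $\mathbf g=\nabla f$ and

$$E_k(\mathbf o)=\int_0^\infty\big(1-g_{c_k}(\mathbf o+r\mathbf d^k)\big)\,dr.$$

The integral up to $r$ equals $r+f(\mathbf o)-f(\mathbf o+r\mathbf d^k)$. By (3), its gradient tends locally uniformly to $\mathbf g(\mathbf o)-\mathbf d^k$. Hence (4) is the gradient flow of $E=\sum_kE_k(\mathbf o^k)$. Again by (3),

$$(\kappa Q)^{-1}e^{-\kappa m_+}\le E\le QKL\,e^{-m}.$$

Since $E$ does not increase, $\kappa m_+\ge\bar m-B-\log\kappa$. Together with (8), this gives the bound on $\gamma_\infty$. If $m\le0$, then $\bar m\le B+\log\kappa$, and (7) and (8) give the bound on $T$.

For $L=2$, the trajectory satisfies $\mathbf w_1+\mathbf w_2=\mathbf 0$. We may therefore evaluate $\mathbf g$ at the centered scores, which preserves (3). The resulting activation has the form $(p(o_1-o_2),\,1-p(o_1-o_2))$, and this is a gradient. ■

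## IV. Convergence Without a Cost Function

*Theorem 2:* For every $L\ge2$ and $\mathbf g\in\mathcal G(\kappa,Q)$,

$$T\le(QKL)^{C\gamma^{1-\kappa}},\qquad\gamma_\infty\ge c\,\gamma^\kappa.$$

*Proof:* Put $\theta=(\kappa-1)/(\kappa+1)$. We first show that, for every $S>0$,

$$H:=m(S)_++B\ge c\,\gamma^{\kappa+1}S.\tag{9}$$

This is immediate if $S<H/2$, so assume $S\ge H/2$. Let $\mathcal A=\{r\in[0,S]:m(r)>2H\}$. The Lipschitz bound gives $\mathcal A\subset[0,S-H/2]$. For $r<S$, define

$$\varrho(r)=\int_r^S(1+\kappa1_{\mathcal A}),\qquad\Omega(r)=\exp\Big(-\int_0^r\frac1\varrho\Big),\qquad\omega=-\Omega'=\frac\Omega\varrho.$$

Differentiation gives $\omega'\Omega=\kappa1_{\mathcal A}\,\omega^2$ almost everywhere. Thus $\omega$ is nondecreasing, and it is constant on the final interval of length $H/2$.

With $\tau=S-r$, we have $\tau\le\varrho\le(\kappa+1)\tau$. Hence $\Omega\le(\tau/S)^{1/(\kappa+1)}$ and $\omega^2\le S^{\theta-1}\tau^{-1-\theta}$. It follows that

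$$\int_0^S\omega=1,\qquad\int_0^S\omega^2\le(1+1/\theta)\,S^{\theta-1}(H/2)^{-\theta}.\tag{10}$$

Now let

$$\mathbf P(s)=\int_0^s\omega\mathbf z=\omega(s)\mathbf W(s)-\int_0^s\omega'(r)\mathbf W(r)\,dr.$$

By (5) and (10), $\|\mathbf P(S)\|\ge\gamma$. By (6), $\langle\mathbf z,\mathbf W\rangle\le\kappa m1_{\mathcal A}+(2\kappa+1)H$. Applying (5) with $\mathbf V=\mathbf W(r)$ and changing the order of integration, we get

$$\begin{aligned}\tfrac12\|\mathbf P(S)\|^2&=\int_0^S\omega\langle\mathbf z,\mathbf P\rangle\\&\le\int_0^S\omega^2\big(\kappa m1_{\mathcal A}+(2\kappa+1)H\big)-\int_0^S\omega'\Omega\,m\\&=(2\kappa+1)H\int_0^S\omega^2.\end{aligned}$$

Therefore $\gamma^2\le C(H/S)^{1-\theta}$. Since $1-\theta=2/(\kappa+1)$, this is (9).

Next, let $U=\max_{r\le S}\|\mathbf W(r)\|$. Since $\bar m\le\gamma U$, (6) gives $U^2/2\le S(\kappa\gamma U+B)$. Hence

$$U\le2\kappa\gamma S+\sqrt{2BS},\qquad\bar m(S)\le(2\kappa+1)\gamma^2S+B.\tag{11}$$

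Letting $S\to\infty$ in (9) and (11) proves the bound on $\gamma_\infty$.

If $m(S)\le0$, then (9) gives $S\le CB\gamma^{-\kappa-1}$, and (11) gives $\bar m\le CB\gamma^{1-\kappa}$. By (7), the corresponding time satisfies $\log t\le CB\gamma^{1-\kappa}$. ■

## V. Tightness of the Bounds

Our main results show that neither power of $\gamma$ in Theorem 2 can be improved. By Theorem 1, three is the least possible number of classes in such examples.

*Theorem 3:* For every $0<\gamma_0\le c$ and $K\ge\gamma_0^{-C}$, there are a regular gain and a three-class set of at most $K$ samples, with margin $\gamma\ge\gamma_0$ and dimension $O(\gamma_0^{-\kappa-1})$, for which (2) and (4) give

$$T\ge K^{c\gamma_0^{1-\kappa}}.$$

More precisely, there are times $t_2>t_1\ge K^{c\gamma_0^{1-\kappa}}$ with the following properties.

1) At $t_1$, every sample has output at least $1-K^{-c\gamma_0^{1-\kappa}}$ for its own class.
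2) At $t_2$, some sample is misclassified and has output at most $K^{-c}$ for its own class.

*Theorem 4:* For every $0<\gamma_0\le c$, there are a regular gain and a three-class set with margin $\gamma\ge\gamma_0$, whose size and dimension are $O(\gamma_0^{-\kappa-1})$, for which (2) and (4) give

$$\gamma_\infty\le C\gamma_0^\kappa.$$

*Proofs:* See the Appendix. ■

The mechanism is as follows. A sample evaluated with gain $1$ can dominate the correction even when its score gap is almost $\kappa$ times that of the samples evaluated with gain $\kappa$. A suitable sequence of such samples reduces the smallest gap by a factor of order $\gamma^{1-\kappa}$. The next lemma supplies the sequence. Write $\operatorname{cl}(r)=\min(1,r_+)$, and recall that $\theta=(\kappa-1)/(\kappa+1)$.

*Lemma 2:* There are constants $\sigma\in(0,1]$ and $C_1\ge1$ such that, for every integer $n\ge1$, there exist

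- vectors $\mathbf a,\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^{n+1}$ of norm at most $1/2$;
- numbers $M\asymp n^\theta$ and $h\asymp n^{-1/(\kappa+1)}$;
- a function $\mu:[0,n]\to[1,M]$

with the following properties. For $\zeta\in[0,n]$, let $b(\zeta)=M+h^2\zeta$ and $\mathbf v(\zeta)=\sum_j\operatorname{cl}(\zeta-j+1)\mathbf v_j$. Then $b(n)\le C_1M$ and

$$\mu(\zeta)\le b(\zeta)-\langle\mathbf a,\mathbf v(\zeta)\rangle\le b(\zeta)+\langle\mathbf v_j,\mathbf v(\zeta)\rangle\le C_1M\quad\text{for all }j,\tag{12}$$

$$b(\zeta)+\langle\mathbf v_j,\mathbf v(\zeta)\rangle\le\kappa\mu(\zeta)-\sigma\quad\text{if }j-1\le\zeta\le j,\tag{13}$$

$$b(n)-\langle\mathbf a,\mathbf v(n)\rangle\le C_1.\tag{14}$$

*Proof:* See the Appendix. ■

An activation sees neither the time nor the sample index, so it cannot follow this sequence directly. In the examples, the score of the third class acts as a clock that selects the samples in order.

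## VI. Conclusion

For linear multiclass networks in the tolerance class, the zero-error guarantee of the universal learning rule does not need a cost function. Its quantitative strength does. In the worst case, a gain tolerance $\kappa$ changes the retained margin from order $\gamma$ to order $\gamma^\kappa$, and the settling time from polynomial to $K^{\Theta(\gamma^{1-\kappa})}$.

The examples choose the gain together with the data, so they do not describe a typical device. They also use a growing dimension. Last-iterate bounds for subgradient methods improve in fixed dimension [9], and the same may happen here. That case, and the sample-by-sample rule with a finite step, remain open.

## Appendix

### A. Proof of Lemma 2

We construct a continuous curve and then take its chords. Small constants $\chi_0,\ell\in(0,1]$ will be chosen in this order. Let $\Lambda=1+n\ell$. Sums over $\eta$ run over $\{\theta,\theta^2\}$. We work in $L^2([1,\Lambda],p(\xi)d\xi)$, with the decreasing density $p(\xi)=\sum_\eta\xi^{\eta-2}$, whose mass is at most $C$.

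For $\tau\in[1,\Lambda]$, put $\chi=\chi_0\tau^{\theta-1}\le1$ and

$$\varphi_\tau(\xi)=(\kappa\xi+\tau)\operatorname{cl}\Big(\frac{\xi-\tau}{\chi\tau}\Big),\qquad\psi_\tau=-\partial_\tau\varphi_\tau.$$

Then $\varphi_\Lambda=0$. The function $\psi_\tau$ equals $0$ for $\xi<\tau$ and $-1$ for $\xi>(1+\chi)\tau$. In the window between these points, with $x=(\xi-\tau)/(\chi\tau)$,

$$-1\le\psi_\tau=-x+\frac{(\kappa\xi+\tau)(1+\theta\chi x)}{\chi\tau}\le\frac{(\kappa+1)(1+\chi)^2}{\chi}.\tag{15}$$

The window has mass at most $2\chi\tau^{\theta-1}$, and $0\le\varphi_\tau(\xi)\le(\kappa+1)\xi$. Hence, for all $\tau$ and $\tau'$,

$$\|\psi_\tau\|^2\le C/\chi_0,\qquad-\langle1,\varphi_\tau\rangle\le\langle\psi_{\tau'},\varphi_\tau\rangle\le C\Lambda^\theta.\tag{16}$$

Let $F(\eta)=\kappa/\eta-1/(1-\eta)$. This function is strictly decreasing on $(0,1)$, and

$$(\kappa-1)F(\theta)=\tfrac12(\kappa+1)^2,\qquad F(\theta)\ge4.\tag{17}$$

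Define

$$b_\tau=\sum_\eta\Big(\frac{\kappa\Lambda^\eta}\eta-\frac{\tau\Lambda^{\eta-1}}{1-\eta}\Big),\qquad\mu_\tau=\sum_\eta F(\eta)\tau^\eta.$$

Direct integration shows that $\mu_\tau=b_\tau-\int_\tau^\Lambda(\kappa\xi+\tau)p(\xi)\,d\xi$. Consequently,

$$\mu_\tau\le b_\tau-\langle1,\varphi_\tau\rangle,\qquad b_1-\langle1,\varphi_1\rangle\le C.\tag{18}$$

By the same identity and (15),

$$\begin{aligned}b_\tau+\langle\psi_\tau,\varphi_\tau\rangle-\mu_\tau&=\int_{\text{window}}(\kappa\xi+\tau)(1+x\psi_\tau)\,p\,d\xi\\&\le(\kappa+1)(1+\chi)\chi\tau^2p(\tau)\Big(1+\frac{(\kappa+1)(1+\chi)^2}{2\chi}\Big)\\&\le\tfrac12(\kappa+1)^2(1+\chi)^4\sum_\eta\tau^\eta.\end{aligned}$$

The bound remains valid when the window is cut off at $\Lambda$. Using (17) and $(1+\chi)^4\le1+15\chi$, we find

$$\kappa\mu_\tau-b_\tau-\langle\psi_\tau,\varphi_\tau\rangle\ge(\kappa-1)\big(F(\theta^2)-F(\theta)\big)\tau^{\theta^2}-15(\kappa+1)^2\chi_0\tau^{2\theta-1}.\tag{19}$$

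Since $\theta^2\ge2\theta-1$, we can fix $\chi_0$ and $\sigma\in(0,1]$ so that the right-hand side is at least $2\sigma$ for all $\tau\ge1$.

Now let $\tau_j=\Lambda-j\ell$ and

$$\mathbf v_j=\frac{\varphi_{\tau_j}-\varphi_{\tau_{j-1}}}{\sqrt\ell},\qquad\mathbf a=\sqrt\ell\cdot1,\qquad M=\mu_\Lambda,\qquad h^2=\ell\sum_\eta\frac{\Lambda^{\eta-1}}{1-\eta}.$$

Let $\mu(\zeta)$ interpolate the values $\mu(j)=\mu_{\tau_j}$ linearly. Then $b(j)=b_{\tau_j}\le CM$ and $\sqrt\ell\,\mathbf v(j)=\varphi_{\tau_j}$. Also, $\mathbf v_j/\sqrt\ell$ is the average of $\psi_\tau$ over $[\tau_j,\tau_{j-1}]$.

Inequalities (16) and (18) give (14), and they give (12) at integers. Linear interpolation extends (12) to all $\zeta$.

For $\zeta\in[j-1,j]$ and $\tau\in[\tau_j,\tau_{j-1}]$, the quantities $\sqrt\ell\,\mathbf v(\zeta)$, $b(\zeta)$ and $\mu(\zeta)$ differ from $\varphi_\tau$, $b_\tau$ and $\mu_\tau$ by at most $C\ell$, with $C$ independent of $\ell$. Averaging (19) therefore gives (13) when $\ell$ is small. For small $\ell$, the vectors also have norm at most $1/2$. Their span embeds isometrically in $\mathbb R^{n+1}$. ■

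### B. The Training Sets and the Gain

From now on, $n$ exceeds a large constant, and $\lambda\ge C_0\log n$ is a scale parameter, with $C_0$ a large constant. Take the objects of Lemma 2 and set

$$\nu=\frac1{8C_1},\qquad X_0=\frac M\nu,\qquad\delta=n^{-3},$$

$$\rho_0=\frac\sigma{4\kappa M},\qquad\rho_1=\frac{C_1+1}M,\qquad h_0=\frac{(1-\rho_0)\nu h}{3+\nu^2}.$$

Note that $X_0/h^2\asymp n$, and that $\rho_0$ and $\rho_1$ are much larger than $n\delta$.

*1) Samples:* The input space is $\mathbb R^2\oplus\mathbb R^{n+1}\oplus\mathbb R^{n+1}$. The vectors of Lemma 2 are placed in the first copy of $\mathbb R^{n+1}$. Let $\mathbf R$ be the orthogonal involution that exchanges the two copies and acts on the plane by $(r_1,r_2)\mapsto(-r_2,-r_1)$. Define the planar vectors

$$\mathbf q=(h,\ \delta X_0/h)=h\,(1,\ O(n^{-2})),\qquad\mathbf x_0=h_0\,(1+\nu,\ 2),$$

and let

$$\mathbf x_j=e^{-j\delta}\mathbf q+\mathbf v_j\quad(1\le j\le n),\qquad\mathbf x_{n+1}=(1-\rho_1)\mathbf q-\mathbf a.$$

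All these inputs have norm at most $1$. The training set contains $N_j$ copies of $\mathbf x_j$ with label 1, and $N_j$ copies of $\mathbf R\mathbf x_j$ with label 3. We take $N_1=\dots=N_n=N$ and use two designs.

- *Design 1:* $N=\lceil e^{\kappa C_1(C_1+1)\lambda}\rceil$, $N_0=N\lfloor e^{\sigma\lambda/4}\rfloor$ and $N_{n+1}=1$.
- *Design 2:* $N=N_0=1$ and $N_{n+1}=0$. This set does not depend on $\lambda$.

The planar weights $\mathbf w_1=(1,1)=-\mathbf w_3$, $\mathbf w_2=\mathbf 0$ show that $\gamma\ge ch$. Given $\gamma_0$, we can thus choose $n\asymp\gamma_0^{-\kappa-1}$ so that

$$\gamma\ge\gamma_0,\qquad h\asymp\gamma_0,\qquad M\asymp\gamma_0^{1-\kappa}.\tag{20}$$

*2) Gain:* Let $\operatorname{dep}(\mathbf o)$ be the mean of the three scores minus the smallest. Let $\operatorname{gap}(\mathbf o)$ be the largest score minus the second largest. Choose smooth functions $\Theta,\Xi:\mathbb R\to[0,1]$ such that

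- $\Theta=1$ on $[-1-\delta,\delta]$, and $\Theta=0$ outside $[-1-2\delta,2\delta]$;
- $\Xi=1$ on $[1/2,2C_1M]$, and $\Xi=0$ outside $[1/4,3C_1M]$.

Define

$$\Phi_\lambda(\mathbf o)=\Theta\Big(\frac1\delta\log\frac{\operatorname{dep}(\mathbf o)}{\lambda X_0}\Big)\,\Xi\Big(\frac{\operatorname{gap}(\mathbf o)}\lambda\Big),$$

with value $0$ when all scores are equal. The three scores are distinct on the support of $\Phi_\lambda$, so this function is smooth. Hence

$$\beta=\kappa-(\kappa-1)\Phi_\lambda\tag{21}$$

is a regular gain.

*3) Reduced Equations:* Consider any regular gain. The field (4) is tangent to the subspace where $\mathbf w_3=\mathbf R\mathbf w_1$ and $\mathbf w_2=-\mathbf w_1-\mathbf w_3$, so the trajectory stays there. The scores at $\mathbf R\mathbf x_j$ are those at $\mathbf x_j$ in reverse order. Writing $\mathbf w_1=\lambda\mathbf w/2$, we obtain

$$\mathbf w=\sum_j\big(\alpha_j\mathbf x_j+\tilde\alpha_j(\mathbf x_j-\mathbf R\mathbf x_j)\big),\tag{22}$$

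where the coefficients start at zero and satisfy

$$\dot\alpha_j=\frac2\lambda N_j\,y_2(\mathbf x_j),\qquad\dot{\tilde\alpha}_j=\frac2\lambda N_j\,y_3(\mathbf x_j).$$

Introduce the symmetric bilinear forms

$$\mathsf D(\mathbf w,\mathbf x)=-\tfrac12\langle\mathbf R\mathbf w,\mathbf x\rangle,\qquad\mathsf G(\mathbf w,\mathbf x)=\langle\mathbf w,\mathbf x\rangle-\mathsf D(\mathbf w,\mathbf x),$$

and put $D_j=\mathsf D(\mathbf w,\mathbf x_j)$ and $G_j=\mathsf G(\mathbf w,\mathbf x_j)$. The scores at $\mathbf x_j$ are

$$\mathbf o=\tfrac\lambda2\,(D_j+G_j,\ D_j-G_j,\ -2D_j).\tag{23}$$

In particular, $o_1-o_2=\lambda G_j$ and $o_2-o_3=\lambda(3D_j-G_j)/2$. If $\mathbf x$ has planar part $(r_1,r_2)$, then

$$\begin{aligned}\mathsf G(\mathbf x_0,\mathbf x)&=h_0\big(\nu r_1+\tfrac{3-\nu}2r_2\big),\\\mathsf D(\mathbf x_0,\mathbf x)&=h_0\big(r_1+\tfrac{1+\nu}2r_2\big),\\(3\mathsf D-\mathsf G)(\mathbf x_0,\mathbf x)&=h_0\big((3-\nu)r_1+2\nu r_2\big).\end{aligned}\tag{24}$$

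Thus $\mathsf G(\mathbf x_0,\mathbf x_0)=(1-\rho_0)\nu h_0h$. Every vector $\mathbf x_j$ or $\mathbf x_j-\mathbf R\mathbf x_j$ has positive planar coordinates. Hence $3D_0\ge G_0\ge0$ at all times.

*4) Clock:* Define

$$X=\mathsf D(\mathbf w,\mathbf q),\qquad\zeta=\delta^{-1}\log(X/X_0).$$

Every coefficient in (22) contributes positively to $X$. Since $s=\lambda\sum_j(\alpha_j+\tilde\alpha_j)$ tends to infinity, $X$ increases strictly from $0$ to $\infty$.

We call the following increments *scheduled*:

- those of $\alpha_0$ and $\tilde\alpha_0$ while $\zeta\le0$;
- those of $\alpha_j$, $1\le j\le n$, while $\zeta\in I_j=[j-1-3\delta,\ j+3\delta]$.

Let $Y(t)$ be the sum of all other increments up to time $t$.

### C. The Trajectory Follows the Schedule

Put $\varepsilon=1/n+1/\lambda$ and $A=\nu\min(X,X_0)$. Note that $A+h^2\zeta=b(\zeta)$ for $0\le\zeta\le n$.

*Lemma 3:* For any regular gain, at any time when $\zeta\le n$ and $Y\le\delta^3$, we have $\alpha_0h_0h=\min(X,X_0)+O(\varepsilon)$ and $\sum_{j\le n}\alpha_j=O(n)$. Moreover,

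$$\begin{aligned}G_0&=(1-\rho_0)A+\nu h_0h\zeta_++O(\varepsilon),\\G_j&=A+h^2\zeta_++\langle\mathbf v_j,\mathbf v(\zeta_+)\rangle+O(\varepsilon)\qquad(1\le j\le n),\\G_{n+1}&=(1-\rho_1)(A+h^2\zeta_+)-\langle\mathbf a,\mathbf v(\zeta_+)\rangle+O(\varepsilon),\end{aligned}\tag{25}$$

$$3D_j-G_j\ge X-O(\varepsilon)\qquad(j\ge1).\tag{26}$$

The function $\Phi_\lambda$ vanishes at the scores of $\mathbf x_j$ unless $1\le j\le n$ and $\zeta\in I_j$. For these indices, it equals $1$ when $\zeta\in[j-1,j]$.

*Proof:* By (23) and (24), $d\tilde\alpha_0/d\alpha_0\le\exp(-c\lambda h^2\alpha_0)$. Hence $\tilde\alpha_0=O(1/(\lambda h^2))$, and this coefficient contributes $O(1/\lambda)$ to $X$ and to each $G_j$ and $D_j$.

Suppose $-1\le\zeta\le n$. Since $\mathsf D(\mathbf q,\mathbf q)=\delta X_0$, the coefficient $\alpha_j$, $1\le j\le n$, advances $\zeta$ at the rate $e^{-j\delta}X_0/X=1+O(n\delta)$. Unscheduled increments advance it by $O(Y/\delta)=O(\delta^2)$ in total, and no increment decreases it.

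Thus $\alpha_j$ gains $O(\delta)$ while $\zeta$ is within $3\delta$ of $j-1$ or $j$. On the rest of $I_j$, it is the only scheduled coefficient. Outside $I_j$, it gains at most $Y$. For all $\zeta\le n$, it follows that

$$\alpha_j=\operatorname{cl}(\zeta-j+1)+O(n\delta).$$

Substituting in (22), with the error measured in norm, we get

$$\mathbf w=\alpha_0\mathbf x_0+\tilde\alpha_0(\mathbf x_0-\mathbf R\mathbf x_0)+\zeta_+(h,0)+\mathbf v(\zeta_+)+O(1/n).\tag{27}$$

For $\zeta\le0$, applying $\mathsf D(\cdot,\mathbf q)$ gives $\alpha_0h_0h=X+O(\varepsilon)$. Afterwards, $\alpha_0$ gains at most $Y$. This proves the assertions on the coefficients.

Applying $\mathsf G(\cdot,\mathbf x_j)$ to (27) gives (25). Applying $\mathsf D(\cdot,\mathbf x_0)$ gives $D_0\le C_1M+O(\varepsilon)$. By (12), $|G_j|\le2C_1M=X_0/4$ for all $j$.

Only unscheduled increments give $\mathbf w$ a component in the second copy of $\mathbb R^{n+1}$. Therefore

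$$D_j=e^{-j\delta}X+O(\delta^3)\quad(1\le j\le n),\qquad D_{n+1}=(1-\rho_1)X+O(\delta^3).\tag{28}$$

For $j\ge1$, we thus have $3D_j\ge2X-O(\varepsilon)$ and $G_j\le X+O(\varepsilon)$. This proves (26).

By (23), $\operatorname{dep}(\mathbf o)/\lambda=\max\{D_j,(|G_j|-D_j)/2\}$, and the second entry is less than $X_0/2$. Hence $\Phi_\lambda\ne0$ requires

$$\delta^{-1}\log(D_j/X_0)\in[-1-2\delta,\ 2\delta].$$

The bounds on $D_0$ and $D_{n+1}$ exclude these two indices. For $1\le j\le n$ and $X\ge X_0/2$, the left-hand side equals $\zeta-j+O(\delta^2)$, so the condition requires $\zeta\in I_j$. For $X<X_0/2$, it fails by (28). Finally, if $\zeta\in[j-1,j]$, then $1/2\le G_j\le2C_1M$ and $o_1>o_2>o_3$, so both factors of $\Phi_\lambda$ equal $1$. ■

*Lemma 4:* In each of the following cases, $Y<\delta^3$ up to and including the time when $\zeta=n$.

1) Design 1 is used with the gain (21).
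2) Design 2 is used with a regular gain that agrees with (21) wherever $\operatorname{dep}(\mathbf o)\ge\lambda$, and $Y\le\delta^3/2$ when $X=X_0/2$.

*Proof:* Start at $t=0$ in the first case and at $X=X_0/2$ in the second. Consider the interval on which $Y\le\delta^3$ and $\zeta\le n$. In the second case, (25), (28) and $3D_0\ge G_0$ give $D_j\ge1$ for all $j$. So, in both cases, the gain at every sample is given by (21).

We compare the rates $N_jy_2(\mathbf x_j)$ and $N_jy_3(\mathbf x_j)$. By (26) and $3D_0\ge G_0$, both rates of a sample with gain $\kappa$ are at most

$$N_j\exp\big(-\kappa\lambda(G_j-O(\varepsilon))\big).\tag{29}$$

If $1\le j\le n$ and $\zeta\in I_j$, the only unscheduled coefficient of $\mathbf x_j$ is $\tilde\alpha_j$. By (26), its rate is at most $e^{-\lambda}$ times that of $\alpha_j$. All remaining samples have gain $\kappa$, by Lemma 3. For $\mathbf x_{n+1}$, the factor $1-\rho_1$ lowers the gap in (25) by at most $C_1(C_1+1)$. In (29), this costs a factor of at most $N$ in Design 1, and the sample is absent in Design 2.

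*Case $\zeta\le0$.* The scheduled rate $N_0y_2(\mathbf x_0)$ is at least $\frac13N_0e^{-\kappa\lambda G_0}$. Each remaining unscheduled rate is at most $Ne^{-\kappa\lambda(A-O(\varepsilon))}$. Its ratio to the scheduled rate is therefore at most

$$\frac N{N_0}\exp\big(-\lambda(\kappa\rho_0A-O(\varepsilon))\big).$$

In Design 1, $N/N_0\le2e^{-\sigma\lambda/4}$. In Design 2, $\kappa\rho_0A\ge\sigma/8$.

*Case $\zeta\in[j-1,j]$, $1\le j\le n$.* The sample $\mathbf x_j$ has gain $1$. By (13), its scheduled rate is at least

$$\tfrac13N\exp\big(-\lambda(\kappa\mu(\zeta)-\sigma+O(\varepsilon))\big).$$

By (12), each remaining unscheduled rate with index at least $1$ is at most $N\exp(-\lambda(\kappa\mu(\zeta)-O(\varepsilon)))$. For $\mathbf x_0$, we use $N_0\le Ne^{\sigma\lambda/4}$, $\kappa\rho_0M=\sigma/4$ and $M\ge\mu(\zeta)$. Its two rates are at most

$$N\exp\big(-\lambda(\kappa\mu(\zeta)-\sigma/2-O(\varepsilon))\big).$$

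In every case, each of the at most $2(n+2)$ unscheduled derivatives is at most $e^{-\sigma\lambda/10}\sum_{j\le n}\dot\alpha_j$. By Lemma 3, $Y$ grows by at most $Cn^2e^{-\sigma\lambda/10}$ on the interval. This is less than $\delta^3/2$ when $C_0$ is large. By continuity, $Y$ cannot reach $\delta^3$ while $\zeta\le n$. ■

### D. Proof of Theorem 3

Use Design 1 and the gain (21). The number of samples is $2(N_0+nN+1)\le e^{C_2\lambda}$ for a constant $C_2$. Set $\lambda=(\log K)/C_2$. The hypothesis $K\ge\gamma_0^{-C}$ ensures that $\lambda\ge C_0\log n$, so Lemmas 3 and 4 apply.

While $X_0/2\le X\le X_0$, (25), (26) and $3D_0\ge G_0$ give $m(\mathbf W)\ge\lambda M/3$. Every sample then has output at least $1-2e^{-\lambda M/3}$ for its own class, and $\dot X\le CKe^{-\lambda M/3}$. Since $M$ is large, the time $t_1$ at which $X=X_0$ satisfies

$$t_1\ge\frac{e^{\lambda M/3}}{CK}\ge e^{\lambda M/4}=K^{M/(4C_2)}.$$

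Let $t_2$ be the time at which $\zeta=n$. By (14) and (25),

$$G_{n+1}\le C_1-\rho_1M+O(\varepsilon)\le-\tfrac12.$$

Thus $\mathbf x_{n+1}$ is misclassified, and the output for its own class is at most $e^{-\lambda/2}$. The theorem follows from (20). ■

### E. Proof of Theorem 4

Fix $n$ as in (20) and use Design 2. Starting from $\beta_0=\kappa$ and $t_0=0$, we construct regular gains

$$\beta_{i+1}=\beta_i-(\kappa-1)\Phi_{\lambda_{i+1}}$$

and times $t_{i+1}>t_i+1$ at which the normalized margin is at most $C\gamma_0^\kappa$.

First we describe the long-term behavior under $\beta_i$. Let $\mathbf Z$ be the average of the two constraint matrices that compare the labels of $\mathbf x_0$ and $\mathbf R\mathbf x_0$ with class 2. By (23), the score differences produced by $\mathbf Z$ at $\mathbf x_j$ are

$$\mathsf G(\mathbf x_0,\mathbf x_j)\qquad\text{and}\qquad\tfrac12(3\mathsf D+\mathsf G)(\mathbf x_0,\mathbf x_j).$$

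By (24) and $e^{-n\delta}>1-\rho_0$, the smallest of these is $\mathsf G(\mathbf x_0,\mathbf x_0)=\|\mathbf Z\|^2$. Only the two constraints defining $\mathbf Z$ attain it. Since $m(\mathbf W)\le\langle\mathbf Z,\mathbf W\rangle$ for every $\mathbf W$, we have $\gamma=\|\mathbf Z\|$.

Let $s^\circ$ be the part of the accumulated error $s$ due to all other constraints. For some $c'>0$ depending on $n$,

$$\gamma\|\mathbf W\|\ge\langle\mathbf Z,\mathbf W\rangle\ge\gamma^2s+c's^\circ.\tag{30}$$

The gain $\beta_i$ differs from $\kappa$ only where the score differences are bounded. Hence every $g_l\,e^{\kappa\Delta_l}$ lies between two positive constants. The proof of (6) then gives $\langle\mathbf z,\mathbf W\rangle\le m_++B'$ for some finite $B'$. Therefore

$$\frac{d\|\mathbf W\|}{ds}\le\gamma+\frac{B'}{\|\mathbf W\|},$$

so $\|\mathbf W\|/s\to\gamma$. By (30), $s^\circ/s\to0$.

Now examine this same trajectory at a scale $\lambda\to\infty$. The product $\lambda X$ does not depend on $\lambda$, and it is at least a positive multiple of $s$. At the time when $X=X_0/2$, the ratio $s/\lambda$ is thus bounded, and $Y\le s^\circ/\lambda\to0$. Choose $\lambda=\lambda_{i+1}\ge C_0\log n$ so large that

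- this time exceeds $t_i+1$;
- $Y\le\delta^3/2$ at this time;
- all earlier functions $\Phi_{\lambda_1},\dots,\Phi_{\lambda_i}$ are supported where $\operatorname{dep}(\mathbf o)<\lambda$.

The support of $\Phi_\lambda$ is disjoint from the earlier ones, so $\beta_{i+1}$ is regular. By Lemma 3, $\Phi_\lambda$ vanishes at all samples until $X=X_0/2$. Replacing $\beta_i$ by $\beta_{i+1}$ therefore leaves the trajectory unchanged up to that time, and the second case of Lemma 4 applies.

Let $t_{i+1}$ be the time at which $\zeta=n$. By (12)–(14) and (25), $G_n\le\kappa C_1+O(\varepsilon)$. Positivity of the planar coordinates gives $\|\mathbf w\|\ge\alpha_0\|\mathbf x_0\|\ge cnh$. Hence, at $t_{i+1}$,

$$\frac{m(\mathbf W)}{\|\mathbf W\|}\le\frac C{nh}\le C\gamma_0^\kappa.$$

The supports of the $\Phi_{\lambda_i}$ are disjoint and escape to infinity. Thus $\beta=\lim_i\beta_i$ is a regular gain, and its trajectory agrees with that of $\beta_i$ up to time $t_i$. Since $t_i\to\infty$, we conclude that $\gamma_\infty\le C\gamma_0^\kappa$. ■
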